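# On Trading Rank for Precision: LoRA Training without Master Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing convergence theory for low-precision low-rank adaptation (LoRA) keeps an exact master copy of the adapters. It needs a mantissa that grows with the dimension and the target accuracy, and it suggests that surplus rank raises this cost. We show that surplus rank can replace both the master copy and the mantissa. We stochastically round the adapter activations, the backward signals and the stored adapters themselves to a format with any number $M\ge0$ of mantissa bits. For a low-rank target and a strongly convex loss, warm-started rank-$r$ gradient descent then converges linearly to a rounding floor of order $2^{-M}/\sqrt r$, with no dependence on the dimension. We prove that no rank-$r$ adapter evaluated in this format does better. For arbitrary smooth losses, the rounded run follows the exact run at rate $r^{-1/2}$. The upper bounds need a spread condition, which a single random change of basis enforces. Without it, the rounded run can leave the exact trajectory even at infinite rank.

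## 1 Introduction

LoRA fine-tunes a frozen weight matrix by learning a product $AB$ of two thin factors (Hu et al., 2022). Storing the frozen matrix in a few bits is now routine (Dettmers et al., 2023). Training the factors in such a format is harder, because a gradient step is usually much smaller than the gap between two representable numbers.

The usual remedy is to accumulate updates in high-precision *master weights* (Micikevicius et al., 2018). One can instead round each update stochastically (Gupta et al., 2015). The weights then perform a random walk on the grid, and the resulting error does not disappear as the stepsize shrinks (Li et al., 2017).

Our starting point is Anonymous (2026), which analyzes LoRA with quantized forward and backward passes and exact master weights. For least squares with input dimension $d$ and relative rounding error $\epsilon$, it proves linear convergence to a floor $\epsilon\sqrt d$. When the adapter rank $r$ exceeds the target rank $r^*$, its bound gains a term $(T\eta\epsilon\sqrt d)^2$ after $T$ steps of size $\eta$. That paper concludes that surplus rank calls for more bits, and leaves coarse formats and nonlinear models open.

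However, its spectral initialization never uses the surplus rank. The first gradient has rank $r^*$, so the remaining columns of $A$ and rows of $B$ start at zero. They stay there, because zero is rounded to zero. This leaves a basic question open: *can rank make up for a number format that is fixed and coarse?*

We show that it can, even without master weights. We fill the adapter with $m=r/r^*$ rescaled copies of the usual initialization, which changes nothing in exact arithmetic. Under stochastic rounding the copies drift apart by an amount that does not shrink with $m$. Their combined product nevertheless converges.

**Our theoretical results.** Informally, for a format with $M\ge 0$ mantissa bits,

$$
\|A_TB_T-\Delta\|_F\lesssim(1-\rho)^T+\frac{2^{-M}}{\sqrt r}+\xi. \tag{1}
$$

Here $\Delta$ is the target update and $\rho$ has the order of the full-precision contraction rate. The term $\xi$ is the misfit already present in the stored data and frozen weights. It vanishes in the noiseless model when these are stored exactly. All rounding performed during training is covered by the middle term.

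**Our contributions.**

- For any smooth loss, we prove that master-free training follows exact training within $O(m^{-1/2})$, provided the exact run is spread over many coordinates (Theorem 4.1). Spread can always be arranged, and it cannot be dropped (Propositions 4.2 and 4.3).
- For low-rank targets, we prove linear convergence to the floor in (1), including for formats with no mantissa at all (Theorem 4.4).
- We prove a matching lower bound on the forward error of every adapter (Theorem 4.5). Up to constants, quadrupling the rank is worth one mantissa bit.

**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|P\|_4=\|PP^\top\|_F^{1/2}$ for the Schatten-4 norm. Define the norms

$$
\mathrm{row}(P)=\Big(\sum_i\|P_{i\cdot}\|_2^4\Big)^{1/4},\qquad \mathrm{col}(P)=\mathrm{row}(P^\top),\qquad [P]=\max\{\mathrm{row}(P),\mathrm{col}(P)\}.
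$$

They satisfy $(\sum_{ij}P_{ij}^4)^{1/4}\le[P]\le\|P\|_4\le\|P\|_F$. Vertical stacking is written $(P;P')$. The constants $c,C$, and those hidden by $\lesssim$, depend only on the bound $K$ in our assumptions and the failure probability $p$.

## 2 Related Work

**Theoretical analysis of LoRA.** Zhang et al. (2025) prove linear convergence from spectral initialization, and Wang et al. (2026) study stochastic gradients. Both assume exact arithmetic. We take our execution graph from Anonymous (2026), which allows arbitrary quantizers with small relative error. Our gain uses randomness: under deterministic coordinate-wise rounding, identical copies stay identical.

**Theoretical analysis of low-precision training.** Li et al. (2017) bound the floor of master-free stochastic rounding on convex problems. We use their observation that its variance scales with the step length. Li and De Sa (2019) give dimension-free bounds, whose floor is still set by the format. Other methods change the update, using a high-precision offset (De Sa et al., 2018), error feedback through momentum (Nikdan et al., 2026), or selected discrete transitions (Kim and Yun, 2026).

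Width is known to help when real-valued parameters are retained. Wang and Mahoney (2026) obtain vanishing risk with rounded random features, and Eamaz (2026) studies straight-through training of wide networks. We know of no earlier guarantee in which both factors are trained and stored in one fixed format and the floor vanishes with the rank.

**Rounding a fixed factorization.** Independent entrywise noise has little effect on a strong low-rank signal (Achlioptas and McSherry, 2007). Copying units appears in Chen et al. (2016) and, for quantization, in Zhao et al. (2019). Rotations are a standard aid to quantization (Ashkboos et al., 2024; Huang et al., 2024). The nuclear-norm inequality behind our lower bound is known from dropout (Cavazza et al., 2018; Mianjy et al., 2018), and Sao et al. (2026) use it for dithered matrix products. Our main task is to control rounding errors that are written into the weights and fed back through training.

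## 3 Theoretical Setup

### 3.1 Low-precision LoRA training

Let $X\in\mathbb R^{N\times d}$ be the stored input of the adapted layer, scaled by $N^{-1/2}$. We minimize $\ell(XAB)$ over $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times k}$. The function $\ell$ contains the frozen weights, the labels and any later layers. Throughout, $\nabla\ell$ is 1-Lipschitz in the Frobenius norm.

With the rounding operator $Q$ of Section 3.3, one step is

$$
\begin{gathered}
\hat A=Q(A_t),\qquad \hat B=Q(B_t),\qquad \hat H=Q(X\hat A),\\
R_t=\nabla\ell(\hat H\hat B),\qquad \hat R=Q(R_t),\qquad \hat S=Q(\hat R\hat B^\top),\\
A_{t+1}=Q_s(A_t-\eta X^\top\hat S),\qquad B_{t+1}=Q_s(B_t-\eta\hat H^\top\hat R).
\end{gathered}\tag{2}
$$

Our main interest is **master-free training**, where $Q_s=Q$. Taking $Q_s$ to be the identity gives the graph of Anonymous (2026). Our upper bounds cover both. As in that paper, each expression is evaluated exactly before it is rounded.

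**Replicated initialization.** Take a seed $A_{\rm in}\in\mathbb R^{d\times r_0}$, $B_{\rm in}\in\mathbb R^{r_0\times k}$, and let $r=mr_0$. Using $m$ copies, set

$$
A_0^\circ=m^{-1/2}(A_{\rm in},\dots,A_{\rm in}),\qquad B_0^\circ=m^{-1/2}(B_{\rm in};\dots;B_{\rm in}).
$$

Write $Z=(A;B^\top)$ and start (2) from $Z_0=Q_s(Z_0^\circ)$.

A superscript $\circ$ denotes the *exact run* $Z_{t+1}^\circ=Z_t^\circ-\eta g_t^\circ$, where

$$
H^\circ=XA^\circ,\quad R^\circ=\nabla\ell(H^\circ B^\circ),\quad S^\circ=R^\circ B^{\circ\top},\quad g^\circ=(X^\top S^\circ;R^{\circ\top}H^\circ).
$$

Its copies remain equal, so $A_t^\circ B_t^\circ$ is exactly the rank-$r_0$ LoRA trajectory from the seed.

### 3.2 Data model

The first assumption requires no statistical model.

**Assumption 3.1.** The quantities $\|X\|_{op}$, $\|Z_0^\circ\|_F$, $\max_{t\le T}\|R_t^\circ\|_F$ and $\eta\sum_{t\le T}\|R_t^\circ\|_F$ are at most $K$. Either $\ell$ is convex or $\eta T\le K$.

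For convergence to a target we use the following assumption instead.

**Assumption 3.2.** The loss $\ell$ is convex, and $W\mapsto\ell(XW)$ is $\mu$-strongly convex. The target $\Delta$ has rank $r^*$ and least nonzero singular value $\lambda$. The quantities $\|X\|_{op},\|\Delta\|_*,1/\mu,1/\lambda$ are at most $K$. The seed has $r_0=r^*$ and $A_{\rm in}^\top A_{\rm in}=B_{\rm in}B_{\rm in}^\top$.

In this setting, define the initial error and the misfit by

$$
\beta=\|A_{\rm in}B_{\rm in}-\Delta\|_F,\qquad \xi=\|\nabla\ell(X\Delta)\|_F.
$$

The model of Anonymous (2026) is the case $\ell(P)=\frac12\|P-X\Delta-\mathcal N\|_F^2$. Here $\mathcal N$ comes from rounding the data and the frozen matrix once, with relative errors $\epsilon_d,\epsilon_w$. Under that paper's assumptions, $\xi=\|\mathcal N\|_F\lesssim(\epsilon_d+\epsilon_w)\sqrt d$.

The *spectral seed* is a balanced factorization of the best rank-$r^*$ approximation of $-X^\top\nabla\ell(0)$. For least squares it satisfies

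$$
\beta\le2\|X^\top(X\Delta+\mathcal N)-\Delta\|_F\lesssim\|X^\top X-I\|_{op}+\xi. \tag{3}
$$

### 3.3 Quantization

Fix an integer $M\ge0$ and put $\epsilon=2^{-M}$. The format is

$$
\mathbb F=\{0\}\cup\{\pm2^e(1+i\epsilon):\ e,i\in\mathbb Z,\ e\ge e_0,\ 0\le i<2^M\}.
$$

For $M=0$ it contains only zero and signed powers of two. We allow underflow and assume $2^{e_0}\le\epsilon^2/\sqrt{mn}$, where $n=\max\{(d+k)r,Nr,Nk\}$.

The operator $Q$ fixes $\mathbb F$. It sends any other number $u$ to one of its neighbors $u_-<u<u_+$, with probabilities chosen so that $\mathbb EQ(u)=u$. Its variance is $(u-u_-)(u_+-u)$. Every entry of every rounding uses fresh randomness.

On the events in our theorems, all numbers rounded during training are bounded by $C$. Thus $O(1+M+\log(mn))$ distinct exponents suffice.

## 4 Main Theory

### 4.1 General losses

The relevant property of the exact run is its *spread parameter*

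$$
\chi=m^{-1/4}+\max_{t\le T}\big([Z_t^\circ]+[H_t^\circ]\big)+\eta\sum_{t\le T}\big([R_t^\circ]+[S_t^\circ]+[g_t^\circ]\big).
$$

It is small when no small set of rows or columns dominates these tensors.

**Theorem 4.1 (Following the exact run).** *Suppose Assumption 3.1 holds, $\eta\le c$ and $\epsilon\chi(1+\eta T)\le c$. Then, with probability at least $1-p$,*

$$
\max_{t\le T}\|A_tB_t-A_t^\circ B_t^\circ\|_F\le C\chi^2\sqrt{\epsilon+\epsilon^2\eta T}.
$$

The bound does not deteriorate as $\eta\to0$ with $\eta T$ fixed, although the weights are then rounded arbitrarily often. For convex losses there is no factor exponential in $\eta T$.

Replication spreads the rank index. A change of basis spreads the other indices.

**Proposition 4.2 (Spread can be enforced).** *Under Assumption 3.1, let $\Omega_N,\Omega_d,\Omega_k$ be independent Haar orthogonal matrices. Pass to the equivalent problem with data $\Omega_NX\Omega_d^\top$, loss $P\mapsto\ell(\Omega_N^\top P\Omega_k)$ and seed $(\Omega_dA_{\rm in},B_{\rm in}\Omega_k^\top)$. Its spread parameter satisfies*

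$$
\mathbb E\chi\lesssim\min\{m,N,d,k\}^{-1/4}.
$$

In the LoRA regime $r\le\min\{N,d,k\}$, the error in Theorem 4.1 is then $O(\sqrt{(\epsilon+\epsilon^2\eta T)/m})$. Averaging over copies alone does not give this conclusion.

**Proposition 4.3 (Spread is needed).** *Let $N=d=k=r_0=1$, $X=A_{\rm in}=B_{\rm in}=1$, $\ell(u)=-u$, $M=0$ and $\eta=1/T$, with any $T\ge2$. In master-free training, as $m\to\infty$ through powers of four, $A_TB_T-A_T^\circ B_T^\circ$ converges in probability to a number greater than $1/30$.*

### 4.2 Low-rank targets

We measure an adapter by the error of its rounded forward pass:

$$
\mathrm{Err}(A,B)^2=\mathbb E\big\|Q\big(x^\top Q(A)\big)Q(B)-x^\top\Delta\big\|_2^2,\qquad x\sim N(0,I_d).
$$

By unbiasedness and Jensen's inequality, $\|AB-\Delta\|_F\le\mathrm{Err}(A,B)$.

**Theorem 4.4 (Linear convergence at any precision).** *Suppose Assumption 3.2 holds, $\eta,\beta\le c$ and $(\epsilon\chi+\xi)(1+\eta T)\le c$. Then, with probability at least $1-p$,*

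$$
\mathrm{Err}(A_T,B_T)\le C\left[\Big(1-\frac{\eta\mu\lambda}{8}\Big)^T+\epsilon\chi^2+\xi\right].
$$

The proof derives Assumption 3.1 without using the condition on $\epsilon\chi$. Proposition 4.2 therefore applies here too, and gives (1).

**Theorem 4.5 (Lower bound for every adapter).** *For every $\Delta$, every $M\ge0$ and all $A,B$ with inner dimension $r\ge\mathrm{rank}(\Delta)$,*

$$
\mathrm{Err}(A,B)\ge\frac{2^{-M}\|\Delta\|_*}{22\sqrt r}.
$$

For standard random designs no rotation is needed. Let $U_\Delta,V_\Delta$ contain the $r^*$ left and right singular vectors of $\Delta$.

**Corollary 4.6 (Rank–precision law).** *Consider least squares with $\xi=0$, the spectral seed, $\|\Delta\|_*,1/\lambda\le K$, and $r=mr^*\le\min\{d,k\}$. Assume one of the following.*

*(a) The rows of $\sqrt NX$ are independent standard Gaussians, $U_\Delta,V_\Delta$ are uniformly random and independent of each other and of $X$, and $N\ge Cd$.*

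*(b) The rows of $\sqrt NX$ are independent, centered and isotropic with sub-Gaussian norm at most $K$. The target is fixed, $\mathrm{row}(U_\Delta),\mathrm{row}(V_\Delta)\le Km^{-1/4}$, and $N\ge Cd\sqrt m$.*

*If $\eta\le c$ and $2^{-M}/\sqrt r\le c$, then for some $T=O(\eta^{-1}\log(2^M\sqrt r))$, with probability at least $1-p$,*

$$
\mathrm{Err}(A_T,B_T)=\Theta\big(2^{-M}/\sqrt r\big).
$$

Case (a) is the data model in the experiments of Anonymous (2026). Case (b) covers incoherent targets with $\pm1$ data, which every format stores exactly up to a common scale.

**Bit-level reading.** In the setting of Corollary 4.6, the condition for reaching a small error $\alpha$ is

$$
M+\tfrac12\log_2r\ \ge\ \log_2(1/\alpha)\pm O(1),
$$

and it is both necessary and sufficient. The earlier sufficient condition, for worst-case rounding with master weights, asks for $M\gtrsim\frac12\log_2d+\log_2(1/\alpha)$.

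## 5 Proof Sketch

**Step 1: Separate the mean from the fluctuation.** Write $Z=Y+F$, where $Y$ replaces each copy by the average of all copies. The product $AB$ splits exactly into a contribution from $Y$ and a contribution from $F$.

**Step 2: Bound the fluctuation in the Schatten-4 norm.** In a coarse format, $\|F\|_F$ can have constant order for every $m$. Its effect on the product, however, is at most $\|F\|_4^2$. A fourth-moment expansion controls this through the row and column sums of the rounding variances, as in noncommutative martingale inequalities (Pisier and Xu, 1997). These variances depend on the rounded trajectory. The inequality $[F]\le\|F\|_4$ closes the resulting recursion and gives $\|F\|_4^2\lesssim\epsilon\chi^2$.

**Step 3: Compare the mean with the exact run.** Averaging divides the variance of each copy's rounding by $m$. The rounding of the output gradient is shared by all copies, and spread controls it. Convexity limits the amplification of errors to a function of $\eta\sum_t\|R_t^\circ\|_F$.

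**Step 4: Contract.** The factors of $Y$ have rank exactly $r^*$, so they satisfy a local Polyak–Łojasiewicz inequality. Surplus rank therefore does not slow the linear rate.

## 6 Conclusion and Limitations

Surplus rank lets LoRA converge in a fixed coarse format with no high-precision training state. The resulting floor $2^{-M}/\sqrt r$ is optimal for the stochastically rounded forward pass.

Rank is an expensive substitute for bits, so the result matters when hardware fixes the format. It does not reduce the misfit $\xi$, and a rotated data matrix is generally not representable in $\mathbb F$. Our constants grow rapidly with $K$ and $1/p$. Convergence from a small random initialization, adapters in several layers, and adaptive optimizers are not covered.

# Appendix

**Proof roadmap.** Section A proves one-step estimates under Assumption 3.1. Section B derives the results of Section 4. Section C contains two standalone probabilistic lemmas.

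## A Algebraic Reductions and One-Step Propagation

### A.1 Separating the quantized update

We drop the index $t$, write $+$ for $t+1$, and let $\mathbb E_t$ condition on the history up to $Z_t$. The notation $u\preceq v$ means $(\mathbb E_tu^4)^{1/4}\lesssim v$. We always take $\eta\le1$. Put

$$
\mathsf T=1+\eta T,\qquad \nu=\epsilon\chi^2,\qquad \pi(Z)=AB,\qquad J(R)=\begin{pmatrix}0&X^\top R\\R^\top X&0\end{pmatrix}.
$$

Then $g^\circ=J(R^\circ)Z^\circ$ and $\|J(R)\|_{op}\le K\|R\|_{op}$. Assumption 3.1 gives $\|Z_t^\circ\|_F\le Ke^{K^2}$. Hence $\chi\lesssim1$ and $\epsilon/\sqrt m\le\nu\lesssim\chi$.

For a tensor $P$ that is rounded, let $\bar P_{ij}=|P_{ij}|+\epsilon/\sqrt{mn}$. If $P_{ij}\notin\mathbb F$, the gap between its neighbors is at most $\epsilon\bar P_{ij}$. Thus

$$
|Q(P)-P|_{ij}\le\epsilon\bar P_{ij},\qquad\|\bar P\|_F\le\|P\|_F+\nu,\qquad[\bar P]\le[P]+\nu. \tag{4}
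$$

Let $E_A,E_B,E_R,E_S$ be the errors of the roundings that produce $\hat A,\hat B,\hat R,\hat S$. Let $E_H=\hat H-XA$, and let $\Xi$ be the error of $Q_s$. Then

$$
Z_+=Z-\eta\hat g+\Xi,\qquad \hat g=J(\hat R)Z+\Gamma,\qquad \Gamma=\big(X^\top(\hat RE_B^\top+E_S);\ \hat R^\top E_H\big). \tag{5}
$$

With master weights $\Xi=0$. Without them, $Z$ has entries in $\mathbb F$, so Lemma C.1(b) applies to $\Xi$.

### A.2 Mean and fluctuation decomposition

Let $\Pi=m^{-1}\mathbf 1\mathbf 1^\top\otimes I_{r_0}$ be the orthogonal projection that averages the copies. Set $Y=Z\Pi$ and $F=Z(I-\Pi)$. Then $Z^\circ\Pi=Z^\circ$, and

$$
\pi(Z)=\pi(Y)+\pi(F),\qquad\|\pi(F)\|_F\le\|FF^\top\|_F=\|F\|_4^2. \tag{6}
$$

The diagonal entries of $\Pi$ equal $1/m$. Hence any matrix $E$ with $r$ independent centered columns satisfies

$$
\mathbb E\|E\Pi\|_F^2=\mathbb E\|E\|_F^2/m. \tag{7}
$$

This applies to $E_B^\top$ and $E_H$ given $Z$. It applies to $E_S$ and $\Xi$ given everything computed before them.

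We track the following quantities, all determined by $Z_t$:

$$
x=\|F\|_4,\qquad y=\chi+x,\qquad w=\|Y-Z^\circ\|_F^2,
$$

$$
\delta=\nu+(\mathbb E_t\|R-R^\circ\|_F^4)^{1/4},\qquad \omega=\|R^\circ\|_F+\frac{[R^\circ]+[S^\circ]+[g^\circ]+\delta}{\chi}.
$$

At time $T$ they are defined through one further forward pass. The definitions and (4) give

$$
\|R\|_F+\|\hat R\|_F+\nu\preceq\omega,\qquad[\bar R]\preceq\omega\chi,\qquad\epsilon y^2\le2(\nu+x^2). \tag{8}
$$

### A.3 One-step propagation

We use three hypotheses:

- **(H1)** $w\le\chi^2$ and $\eta\omega\le K+2$.
- **(H2)** $\|Z\|_F\le C_1$.
- **(H3)** $x^2\le C_2\nu$.

The constants in each lemma depend only on $K$ and on those $C_i$ that it assumes.

**Lemma A.1 (Forward pass).** *If $w\le\chi^2$, then $\|Z-Z^\circ\|_4\le y$ and $[Z]\le2y$. Moreover, $\mathcal E=\hat H\hat B-X\pi(Y)$ satisfies $\|\mathcal E\|_F\preceq\nu+x^2$.*

*Proof.* The first two claims follow from $Z-Z^\circ=(Y-Z^\circ)+F$.

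Let $\kappa_j=\|Z_{\cdot j}\|_2+\nu/\sqrt r$, so that $\sum_j\kappa_j^4\lesssim y^4$. By (4), column $j$ of $E_H$ and row $j$ of $E_B$ have norm $O(\epsilon\kappa_j)$. Therefore

$$
\hat H\hat B-XAB=\sum_j\big(\hat H_{\cdot j}\hat B_{j\cdot}-XA_{\cdot j}B_{j\cdot}\big)
$$

is a sum of independent centered matrices of Frobenius norm $O(\epsilon\kappa_j^2)$. In the fourth moment of its norm, only paired indices contribute. That moment is thus $O((\epsilon^2\sum_j\kappa_j^4)^2)=O(\epsilon^4y^8)$. Now apply (6) and (8). ∎

**Lemma A.2 (Size).** *Under (H1), $\mathbb E_t(1+\|Z_+\|_F^2)\le(1+C\eta\omega)(1+\|Z\|_F^2)$.*

*Proof.* By (4),

$$
\|\hat g\|_F\lesssim(\|R\|_F+\nu)(1+\|Z\|_F). \tag{9}
$$

For $P=Z-\eta\hat g$, Lemma C.1(b) gives

$$
\mathbb E_t\|Z_+\|_F^2\le\mathbb E_t\big(\|P\|_F^2+\epsilon\eta\|\bar P\|_F\|\hat g\|_F\big).
$$

Insert (8) and (9), and use $\eta\omega\lesssim1$. ∎

**Lemma A.3 (Fluctuation).** *Under (H1) and (H2), $\mathbb E_tx_+^4\le(1+C\eta\omega)x^4+C\eta\omega\nu^2$.*

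*Proof.* By (4) and (H2), we have $\|\hat B\|_F\lesssim1$ and $\|E_B\|_F,\|E_H\|_F\lesssim\epsilon$ surely. We now apply Lemma C.1(a) to each rounding in order, conditionally on its input.

Since $[Z]\le2y$, we have $\|E_A\|_4,\|E_B\|_4\preceq\epsilon y$. Next,

$$
[X\hat A]\le[H^\circ]+K\|\hat A-A^\circ\|_4\preceq y,
$$

so $\|E_H\|_4\preceq\epsilon y$. By (8), $\|E_R\|_4\preceq\epsilon\omega\chi$, and hence $\|\hat R-R^\circ\|_4\preceq\omega\chi$. It follows that

$$
[\hat R\hat B^\top]+\nu\le[S^\circ]+\nu+\|\hat R-R^\circ\|_4\|\hat B\|_F+\|R^\circ\|_F\|\hat B-B^\circ\|_4\preceq\omega y.
$$

Thus $\|E_S\|_4\preceq\epsilon\omega y$. Also,

$$
\|\hat RE_B^\top\|_4\le\|\hat R-R^\circ\|_4\|E_B\|_F+\|R^\circ\|_F\|E_B\|_4\preceq\epsilon\omega y,
$$

and the same argument bounds $\hat R^\top E_H$. Using

$$
\hat g-g^\circ=J(\hat R-R^\circ)Z+J(R^\circ)(Z-Z^\circ)+\Gamma,
$$

we obtain, for $P=Z-\eta\hat g$,

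$$
\|\Gamma\|_4\preceq\epsilon\omega y,\qquad[\hat g]\preceq\omega y,\qquad[\bar P]\preceq y. \tag{10}
$$

Before storage, the fluctuation is

$$
F'=P(I-\Pi)=F-\eta J(\hat R)F-\eta\Gamma(I-\Pi).
$$

Minkowski's inequality gives $(\mathbb E_t\|F'\|_4^4)^{1/4}\le x+C\eta\omega(x+\epsilon y)$. By (H1) and (8),

$$
\mathbb E_t\|F'\|_4^4\le x^4+C\eta\omega(x^2+\nu)^2.
$$

Finally, $F_+=(F'+\Xi)(I-\Pi)$, so $x_+\le\|F'+\Xi\|_4$. Apply Lemma C.1(b) with $s=\epsilon\eta[\bar P][\hat g]$. By Hölder's inequality and (10), storage adds at most

$$
C\eta\omega\,\epsilon y^2(x^2+\epsilon y^2)\lesssim\eta\omega(x^2+\nu)^2
$$

to the fourth moment. ∎

**Lemma A.4 (Mean).** *Assume (H1)–(H3) and let $\varrho^2=\mathbb E_t\|R\|_F^2$. Then $Y_+=Y-\eta J(R)Y+\zeta$, where*

$$
\|\mathbb E_t\zeta\|_F\lesssim\eta\nu^2,\qquad\mathbb E_t\|\zeta\|_F^2\lesssim\eta\nu^2+\min\{\eta\omega\epsilon\chi^4,\ \eta^2\varrho^2+\eta\nu\varrho\}. \tag{11}
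$$

*Let $\gamma=0$ if $\ell$ is convex and $\gamma=1$ otherwise. For sufficiently small $\eta$,*

$$
\mathbb E_tw_++C^{-1}\eta\delta^2\le\big(1+C\eta(\omega+\gamma)\big)w+C\eta(\nu^2+\omega\epsilon\chi^4). \tag{12}
$$

*Proof.* By (5), $\zeta=-\eta J(E_R)Y-\eta\Gamma\Pi+\Xi\Pi$. The Lipschitz property and (H2) give $\|\hat R\|_F\lesssim1$ surely. The matrix $R^Y=\nabla\ell(X\pi(Y))$ is determined by $Z$, and Lemma A.1 gives

$$
\|R-R^Y\|_F\le\|\mathcal E\|_F\preceq\nu. \tag{13}
$$

**Bias.** Only $\Gamma$ can have nonzero mean. Since $E_B$ and $E_H$ are centered,

$$
\mathbb E_t\Gamma\Pi=\mathbb E_t\big(X^\top(R-R^Y)E_B^\top\Pi;\ (R-R^Y)^\top E_H\Pi\big).
$$

By (7), (13) and Cauchy–Schwarz, its norm is $O(\nu\epsilon/\sqrt m)=O(\nu^2)$.

**Second moment.** Equations (7) and (9), together with Lemma C.1(b), give

$$
\mathbb E_t\|\Gamma\Pi\|_F^2\lesssim\epsilon^2/m\le\nu^2,\qquad\mathbb E_t\|\Xi\Pi\|_F^2\lesssim\epsilon\eta(\varrho+\nu)/m.
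$$

For the shared error, (4) gives $\mathbb E_t\|J(E_R)Y\|_F^2\lesssim\varrho^2+\nu^2$.

There is a second bound that uses spread. Given $R$, the entries of $E_R$ are independent. For any fixed matrix $P$ with $k$ rows,

$$
\mathbb E\big(\|E_RP\|_F^2\mid R\big)\le\epsilon^2\sum_l\|\bar R_{\cdot l}\|_2^2\|P_{l\cdot}\|_2^2\le\epsilon^2[\bar R]^2[P]^2.
$$

The analogous bound holds for $E_R^\top$. Since $w\le\chi^2$, both $[B^\top\Pi]$ and $[XA\Pi]$ are $O(\chi)$. By (8),

$$
\mathbb E_t\|J(E_R)Y\|_F^2\lesssim\epsilon^2\omega^2\chi^4.
$$

Now (11) follows from $\epsilon/m\le\min\{\epsilon\chi^4,\nu\}$, $\varrho+\nu\lesssim\omega$ and $\eta\omega\lesssim1$.

**Comparison with the exact run.** Put $V=Y-Z^\circ$ and $D=R-R^\circ$. Then $V_+=V-\eta L+\zeta$, where

$$
L=J(R)Y-J(R^\circ)Z^\circ=J(D)Y+J(R^\circ)V.
$$

Let $U=\hat H\hat B-X\pi(Z^\circ)$, so that $\|U\|_F\lesssim\sqrt w+\|\mathcal E\|_F$. The derivative of $\pi$ in direction $V$ equals $\pi(Y)-\pi(Z^\circ)+\pi(V)$ at $Y$. At $Z^\circ$ it equals $\pi(Y)-\pi(Z^\circ)-\pi(V)$. Therefore

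$$
\langle L,V\rangle=\langle D,U-\mathcal E\rangle+\langle R+R^\circ,X\pi(V)\rangle.
$$

We have $\langle D,U\rangle\ge\|D\|_F^2-2\gamma\|U\|_F^2$. For convex $\ell$ this is co-coercivity of the gradient. Otherwise it follows from $\|D\|_F\le\|U\|_F$. Hence

$$
\mathbb E_t\langle L,V\rangle\ge\tfrac12\mathbb E_t\|D\|_F^2-C\nu^2-C(\omega+\gamma)w.
$$

Also $\eta^2\mathbb E_t\|L\|_F^2\lesssim\eta^2\mathbb E_t\|D\|_F^2+\eta\omega w$. Substitute these bounds and (11) into

$$
\mathbb E_tw_+\le w-2\eta\mathbb E_t\langle L,V\rangle+2\sqrt w\,\|\mathbb E_t\zeta\|_F+2\eta^2\mathbb E_t\|L\|_F^2+2\mathbb E_t\|\zeta\|_F^2.
$$

For small $\eta$, this proves (12) with $\frac\eta2\mathbb E_t\|D\|_F^2$ as the second term on the left. Using (13) twice gives

$$
\delta\lesssim\|R^Y-R^\circ\|_F+\nu\lesssim(\mathbb E_t\|D\|_F^2)^{1/2}+\nu,
$$

which completes the proof. ∎

## B Convergence Analysis

### B.1 Proof of Theorem 4.1

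By (4), Lemma C.1(a) and (7), the initialization satisfies $\|Z_0\|_F\lesssim1$, $\mathbb Ex_0^4\lesssim\nu^2$ and $\mathbb Ew_0\lesssim\nu^2$.

Let $\tau_0$ be the first $t\le T$ at which

$$
\mathsf Tw_t>\chi^2\qquad\text{or}\qquad\eta\sum_{s\le t}\delta_s>\chi, \tag{14}
$$

and let $\tau_0=T$ if there is no such time. Then $\eta\sum_{t<\tau_0}\omega_t\le K+2$, and (H1) holds before $\tau_0$. We apply Lemma C.2 three times, each with failure probability $p/3$.

1. Lemma A.2 gives a constant $C_1$ such that $\|Z_t\|_F\le C_1$ for all $t\le\tau_0$. Let $\tau_1$ be the minimum of $\tau_0$ and the first violation of this bound.
2. Lemma A.3 gives a constant $C_2$ such that $x_t^2\le C_2\nu$ for all $t\le\tau_1$. Let $\tau_2$ be the minimum of $\tau_1$ and the first violation of this bound.
3. Since $\gamma\eta T\le K$, inequality (12) gives, for all $t\le\tau_2$,

$$
w_t+\eta\sum_{s<t}\delta_s^2\lesssim\Psi:=\epsilon\chi^4(1+\epsilon\mathsf T).
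$$

On the intersection of these events, $\tau_2=\tau_1=\tau_0=:\tau$. The constants obtained do not change when $c$ is decreased, and

$$
\mathsf T\Psi=\chi^2\big[\chi\cdot\epsilon\chi\mathsf T+(\epsilon\chi\mathsf T)^2\big]\lesssim c\chi^2.
$$

For small $c$, we thus have $\mathsf Tw_\tau\le\chi^2$. Lemma A.1 then applies at time $\tau$ and gives $\delta_\tau^2\lesssim w_\tau+\nu^2\lesssim\Psi$. By Cauchy–Schwarz,

$$
\Big(\eta\sum_{s\le\tau}\delta_s\Big)^2\lesssim\mathsf T\Psi\lesssim c\chi^2.
$$

For small $c$, neither condition in (14) holds at $\tau$, so $\tau=T$. By (6), for every $t\le T$,

$$
\|\pi(Z_t)-\pi(Z_t^\circ)\|_F\lesssim\sqrt{w_t}+x_t^2\lesssim\sqrt\Psi.
$$

This is the claimed bound. Together with (4), the bound on $\|Z_t\|_F$ also shows that every rounded tensor has bounded Frobenius norm, as claimed in Section 3.3. ∎

### B.2 Proof of Theorem 4.4

**A local gradient inequality.** For $G=\pi(Y)-\Delta$, define

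$$
\Phi(Y)=\ell(X\pi(Y))-\ell(X\Delta)-\langle\nabla\ell(X\Delta),XG\rangle.
$$

Then $\frac\mu2\|G\|_F^2\le\Phi\le\frac{K^2}2\|G\|_F^2$, and $\nabla\Phi(Y)=J(R^Y-\nabla\ell(X\Delta))Y$.

The balanced seed has bounded norm, and its squared singular values are at least $\lambda-\beta$. For a small $c_1=c_1(K)$, let

$$
\mathcal U=\{Y:\ Y=Y\Pi,\ \|Y-Z_0^\circ\|_F\le c_1\}.
$$

For small $\beta$, both factors of every $Y\in\mathcal U$ have rank $r^*$, with squared nonzero singular values at least $\lambda/2$. We also have $\|G\|_F\le\mu\lambda/(4K^2)$ there.

Let $P_1$ project orthogonally to the column space of $\pi(Y)$, so that $P_1\pi(Y)=0$. Let $P_2$ do the same for its row space. Let $\mathcal P(W)=W-P_1WP_2$, an orthogonal projection on matrices. Since $P_1\Delta=-P_1G$ and $\Delta P_2=-GP_2$,

$$
P_1GP_2=-P_1\Delta\Delta^\dagger\Delta P_2=-P_1G\Delta^\dagger GP_2.
$$

Its Frobenius norm is at most $\|G\|_F^2/\lambda$. Put $\Lambda=X^\top(R^Y-\nabla\ell(X\Delta))$. Strong convexity gives

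$$
\Phi+\tfrac\mu2\|G\|_F^2\le\langle\Lambda,G\rangle\le\|\mathcal P\Lambda\|_F\|G\|_F+\frac{K^2\|G\|_F^3}{\lambda}\le\frac{\|\mathcal P\Lambda\|_F^2}{\mu}+\tfrac\mu2\|G\|_F^2.
$$

The singular value bounds give $\|\nabla\Phi\|_F^2\ge\frac\lambda2\|\mathcal P\Lambda\|_F^2$. Thus, on $\mathcal U$,

$$
\tfrac{\mu\lambda}2\Phi\le\|\nabla\Phi\|_F^2\lesssim\Phi.
$$

**One step.** Suppose $Y\in\mathcal U$ and a random step $h$ satisfies

$$
\|h\|_F\lesssim1,\qquad\|\mathbb Eh+\eta\nabla\Phi\|_F\lesssim\eta\theta,\qquad\mathbb E\|h\|_F^2\lesssim\eta^2\Phi+\eta\theta\sqrt\Phi+\eta\theta^2. \tag{15}
$$

The gradient of $\Phi$ is Lipschitz on bounded sets. Taylor's inequality and Young's inequality therefore give, for small $\eta$,

$$
\mathbb E\Phi(Y+h)\le(1-\eta\mu\lambda/4)\Phi(Y)+C\eta\theta^2. \tag{16}
$$

**The exact run.** Its steps satisfy (15) with $\theta=\xi$. While it remains in $\mathcal U$, iterating (16) gives

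$$
\|R_t^\circ\|_F\lesssim(1-\eta\mu\lambda/8)^t\beta+\xi.
$$

Each step has length $O(\eta\|R_t^\circ\|_F)$. By induction, for small $c$,

$$
\max_{t\le T}\|Z_t^\circ-Z_0^\circ\|_F+\eta\sum_{t\le T}\|R_t^\circ\|_F\le C(\beta+\xi\mathsf T)\le c_1/2. \tag{17}
$$

Thus Assumption 3.1 holds with a constant depending only on $K$.

**The rounded run.** Apply Section B.1 with failure probability $p/2$. Let $\tau_3$ be the minimum of $\tau_2$ and the first time at which $Y_t\notin\mathcal U$. On the event of Section B.1 we have $w_t\lesssim c$, so $\tau_3=T$.

For $t<\tau_3$, take $h=Y_+-Y$ and $\theta=\nu+\xi$. Equations (4) and (9) bound $\|h\|_F$ surely. Equation (13) gives $\varrho\lesssim\sqrt\Phi+\theta$. Hence (11) and (13) imply (15). Since $\{\tau_3\ge t+1\}$ is determined at time $t$, we can iterate (16):

$$
\mathbb E\big[\Phi(Y_T)\mathbf 1_{\{\tau_3=T\}}\big]\lesssim(1-\eta\mu\lambda/4)^T+\theta^2.
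$$

Markov's inequality, with failure probability $p/2$, and (6) give the claimed bound for $\|A_TB_T-\Delta\|_F$.

Finally, given a test input, the $r$ rank-one terms in the forward pass have independent centered errors. Averaging over the isotropic input, term $j$ has mean squared error $O(\epsilon^2\kappa_j^4)$, with $\kappa_j$ as in Lemma A.1. Therefore

$$
\mathrm{Err}(A_T,B_T)^2\le\|A_TB_T-\Delta\|_F^2+C\epsilon^2\chi^4.\qquad∎
$$

### B.3 Bounds on the spread parameter

*Proof of Proposition 4.2.* If $P$ consists of $m$ equal column blocks, then $\mathrm{col}(P)\le m^{-1/4}\|P\|_F$. This handles the rank index in every term of $\chi$.

The exact run is equivariant under the change of basis. Every other norm in $\chi$ is therefore taken along an index rotated by $\Omega_N$, $\Omega_d$ or $\Omega_k$, after splitting stacked matrices into their two blocks. For fixed $P$ with $q$ rows and Haar $\Omega$, the fourth moments of the uniform distribution on the sphere give

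$$
\mathbb E\,\mathrm{row}(\Omega P)^4=\frac{\|P\|_F^4+2\|P\|_4^4}{q+2}\le\frac{3\|P\|_F^4}{q}.
$$

Bound the maximum over $t$ by the norms of $Z_0^\circ,H_0^\circ$ plus the sums of the norms of their increments. The Frobenius norms of all resulting terms in $\chi$ sum to $O(1)$, by Assumption 3.1. Taking expectations proves the claim. ∎

*Proof of Corollary 4.6.* For $N\ge d$ independent centered isotropic sub-Gaussian rows, $\|X^\top X-I\|_{op}\lesssim\sqrt{d/N}$ with probability at least $1-p/3$ (Vershynin, 2018, Theorem 4.6.1). On this event we may take $\mu=1/2$, and (3) gives $\beta\lesssim\sqrt{d/N}$.

In case (a), this event and the law of $(X,\Delta)$ are invariant under the rotations of Proposition 4.2. The spectral seed is equivariant up to an orthogonal change of its rank index, which does not affect the bounds in the preceding proof. Markov's inequality gives $\chi\lesssim m^{-1/4}$, with failure probability $p/3$.

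In case (b),

$$
(I-U_\Delta U_\Delta^\top)A_{\rm in}=(I-U_\Delta U_\Delta^\top)(A_{\rm in}B_{\rm in}-\Delta)B_{\rm in}^\dagger
$$

has Frobenius norm $O(\beta)$. The same argument applies to $B_{\rm in}$. By (17),

$$
\chi\lesssim m^{-1/4}+\mathrm{row}(U_\Delta)+\mathrm{row}(V_\Delta)+\mathrm{row}(XU_\Delta)+\beta.
$$

Sub-Gaussianity gives $\mathbb E\,\mathrm{row}(XU_\Delta)^4\lesssim1/N\le1/m$. Again $\chi\lesssim m^{-1/4}$, with failure probability $p/3$.

Put $u=\epsilon/\sqrt m$, which has order $2^{-M}/\sqrt r$ because $r^*\le K^2$. Take $T=\lceil8\log(1/u)/(\eta\mu\lambda)\rceil$. Then $\epsilon\chi\mathsf T\lesssim\sqrt u\,(1+\log(1/u))$, which is small when $u$ is small. Theorems 4.4 and 4.5 now apply. ∎

### B.4 Lower bounds

*Proof of Theorem 4.5.* Let $v(u)$ be the variance of $Q(u)$. Removing grid points can only increase $v$, so for a lower bound on $v$ we may ignore underflow.

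Let $u\sim N(0,s^2)$ with $s>0$, and choose a power of two $q\in(s/2,s]$. On $q\le|u|\le2q$, the density is at least $\varphi(2)/s$, where $\varphi$ is the standard normal density. The average of $v$ over each grid cell there is $(\epsilon q)^2/6$. Hence

$$
\mathbb Ev(u)\ge\varphi(2)\epsilon^2s^2/24\ge\epsilon^2s^2/450.
$$

Condition on $\hat A=Q(A)$ and $\hat B=Q(B)$, and put $t_j=\|\hat A_{\cdot j}\|_2\|\hat B_{j\cdot}\|_2$. The conditional mean squared error is at least

$$
I=\|\hat A\hat B-\Delta\|_F^2+\frac{\epsilon^2}{450}\sum_jt_j^2.
$$

Pairing $\Delta$ with $U_\Delta V_\Delta^\top$ and using Cauchy–Schwarz gives

$$
\|\Delta\|_*\le\sqrt r\,\|\hat A\hat B-\Delta\|_F+\sum_jt_j\le\sqrt{(r+450r/\epsilon^2)\,I}.
$$

Thus $I\ge\epsilon^2\|\Delta\|_*^2/(451r)$ for every value of $\hat A,\hat B$. ∎

*Proof of Proposition 4.3.* Multiply all weights by $\sqrt m$, a power of two. The output gradient is constantly $-1$, so the copies are independent. Each follows

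$$
a_+=Q(a+\eta b),\qquad b_+=Q(b+\eta a),\qquad a_0=b_0=1.
$$

Their means equal the exact iterates $(1+\eta)^t$. By the law of large numbers, the limit in question is $\mathrm{Cov}(a_T,b_T)$.

For $t<T$, both weights still equal 1 with probability $(1-\eta)^{2t}\ge e^{-2}$. Each variance is therefore at least $e^{-2}(\eta t)^2$. Moreover,

$$
\mathrm{Cov}(a_+,b_+)=(1+\eta^2)\mathrm{Cov}(a,b)+\eta(\mathrm{Var}\,a+\mathrm{Var}\,b).
$$

It follows that $\mathrm{Cov}(a_T,b_T)\ge2e^{-2}T^{-3}\sum_{t<T}t^2\ge e^{-2}/4>1/30$. ∎

## C Technical Lemmas

**Lemma C.1 (One rounding).** *Fix $P$ and let $E=Q(P)-P$.*

*(a) We have $\mathbb E\|E\|_4^4\le3\epsilon^4[\bar P]^4$.*

*(b) Suppose $P+D$ has entries in $\mathbb F$, and put $s=\epsilon[\bar P][D]$. Then $\mathbb E\|E\|_F^2\le\epsilon\|\bar P\|_F\|D\|_F$. For every fixed $F$,*

$$
\mathbb E\|F+E\|_4^4\le\|F\|_4^4+s\big(8\|F\|_4^2+3\epsilon^2[\bar P]^2+2s\big).
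$$

*Proof.* Let $v_{ij}=\mathbb EE_{ij}^2$, with row sums $a_i$ and column sums $b_j$. Expand $\mathrm{tr}\big(((F+E)(F+E)^\top)^2\big)$. A term has mean zero if some entry of $E$ appears in it exactly once. This gives

$$
\begin{aligned}
\mathbb E\|F+E\|_4^4={}&\|F\|_4^4+2\sum_i a_i\|F_{i\cdot}\|_2^2+2\sum_jb_j\|F_{\cdot j}\|_2^2+2\sum_{ij}v_{ij}F_{ij}^2\\
&+4\sum_{ij}F_{ij}\mathbb EE_{ij}^3+\mathbb E\|E\|_4^4,
\end{aligned}
$$

and

$$
\mathbb E\|E\|_4^4\le\sum_ia_i^2+\sum_jb_j^2+\sum_{ij}\mathbb EE_{ij}^4.
$$

Part (a) follows from $|E_{ij}|\le\epsilon\bar P_{ij}$.

For (b), the rounding variance is at most the gap times the distance to $\mathbb F$. Thus $v_{ij}\le\epsilon\bar P_{ij}|D_{ij}|$. Cauchy–Schwarz gives the Frobenius bound, as well as $\sum_ia_i^2\le s^2$ and $\sum_jb_j^2\le s^2$.

The second-order terms in the expansion total at most $6s[F]^2$. By Hölder's inequality, the third-order term is at most $4s\epsilon[F][\bar P]$. The fourth-order term is at most $2s^2+s\epsilon^2[\bar P]^2$. Conclude with $4\epsilon[F][\bar P]\le2[F]^2+2\epsilon^2[\bar P]^2$ and $[F]\le\|F\|_4$. ∎

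The last lemma is a finite-time form of the supermartingale argument of Robbins and Siegmund (1971).

**Lemma C.2.** *Let $\tau\le T$ be a stopping time, and let $V_t,D_t,a_t,b_t$ be nonnegative adapted processes. Suppose that*

$$
\mathbb E_tV_{t+1}+D_t\le(1+a_t)V_t+b_t\quad\text{on }\{t<\tau\},
$$

*and that $\sum_{t<\tau}a_t\le a$ and $\sum_{t<\tau}b_t\le b$ surely. Then, with probability at least $1-p$,*

$$
V_t+\sum_{s<t}D_s\le e^a(\mathbb EV_0+b)/p\qquad\text{for all }t\le\tau.
$$

*Proof.* The process

$$
\frac{V_t+\sum_{s<t}D_s}{\prod_{s<t}(1+a_s)}+b-\sum_{s<t}b_s,
$$

stopped at $\tau$, is a nonnegative supermartingale with initial mean $\mathbb EV_0+b$. Apply the maximal inequality and $\prod_{s<\tau}(1+a_s)\le e^a$. ∎
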